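# On the Exact Competitive Ratios of Work-Conserving Disciplines in Flow Time Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when all non-preemptive work-conserving disciplines have the same competitive ratio for total flow time. For $m$ identical machines and real job sizes in $[1,B]$ with $B>1$, we prove that this happens exactly when $B\le m$, and that the common ratio is $1+(1-1/m)B$. For $B>m$ the ratios range from $m(B+1)/(m+1)$, attained by Shortest Processing Time, to $B$, attained by every discipline in the class that ignores job sizes. We also find the exact worst ratio when preemption is allowed but at most $K$ jobs may be partly processed, and the exact best non-preemptive work-conserving ratio for weighted flow time.

## 1 Introduction

Total flow time is a standard measure of delay in scheduling. Each of $n$ jobs has an arrival time $r_j$ and a size $p_j$. A schedule on $m$ identical machines that completes job $j$ at time $C_j$ has cost $\sum_j(C_j-r_j)$. Many familiar rules are *work-conserving*: no machine idles while a job waits. Examples are First Come First Serve (FCFS), random order, and Shortest Processing Time (SPT).

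Li [8] studied these disciplines as a class, in terms of the ratio $B$ of the largest to the smallest job size. One conclusion of [8] is that the deterministic ones that ignore job sizes all have competitive ratio between $B$ and $2B$. This was offered as a worst case analogue of a classical fact: in an $M/G/1$ queue, all non-preemptive work-conserving orders that ignore sizes produce the same queue length distribution [4].

The queueing fact is an exact equality, and it generally fails once the scheduler looks at sizes. It is therefore natural to ask *when the order of service has any effect at all on the competitive ratio.* Theorem 1 gives the answer:

> *Among non-preemptive work-conserving disciplines, the order of service affects the competitive ratio if and only if the size ratio exceeds the number of machines.*

**Related Work.** On one machine, the values $B$ and $(B+1)/2$ go back to Motwani, Phillips and Torng [11] for non-size based scheduling and to Bunde [1] for SPT. For weighted flow time, Tao and Liu [14] proved that Weighted SPT (WSPT) has ratio $B+1$ on one machine and at most $B+\frac32-\frac1{2m}$ on $m$ machines. The latter is also the best bound in terms of $B$ that we know of for SPT on $m\ge2$ machines. Srivastav and Trystram [13] give a related bound for total stretch.

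Geng et al. [2] bound the additive error of SPT by $2nB$, and study ratios as functions of $n$ for algorithms that may idle. With unrestricted preemption and $m\ge2$, the best online ratio is $\Theta(\log B)$ [7].

### 1.1 Main contributions

Throughout, $m\ge1$, $B>1$, and job sizes are real numbers in $[1,B]$. Every result holds whether or not the optimal schedule is allowed to preempt.

**Exact ratios without preemption.**

**Theorem 1.** *Consider total flow time and the class of non-preemptive work-conserving disciplines, deterministic or randomized, online or offline.*

1. *If $B\le m$, every discipline in the class has competitive ratio exactly $1+(1-\frac1m)B$.*
2. *If $B>m$, their competitive ratios fill exactly the interval $\big[\frac{m(B+1)}{m+1},\,B\big]$. SPT attains the left endpoint. Every non-size based discipline in the class attains the right endpoint.*

So the worst case analogue of the $M/G/1$ fact is an exact equality for all $m$ and $B$. For $B\le m$ it extends even to disciplines that know the entire input.

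**Limited preemption.** Call a job *open* if it has been started but not completed.

**Theorem 2.** *Let $K\ge m$ be an integer. Over preemptive work-conserving disciplines that never have more than $K$ open jobs, the supremum of the competitive ratios for total flow time is $B+(K-B)^+/m$.*

**Weighted flow time.** Our last result closes the gap left in [14].

**Theorem 3.** *For total weighted flow time, non-preemptive WSPT has competitive ratio exactly $B+1$ for every $m$. No non-preemptive work-conserving discipline has a smaller ratio.*

| Work-conserving class | Earlier bounds, $m\ge 2$ | Exact value |
|---|---|---|
| Non-preemptive, worst | between $B$ and $2B$ [8] | $\max\{1+(1-\frac1m)B,\ B\}$ |
| Non-preemptive, best | at most $B+\frac32-\frac1{2m}$ [14] | $\max\{1+(1-\frac1m)B,\ \frac{m(B+1)}{m+1}\}$ |
| At most $K$ open jobs, worst | see Section 5 | $B+(K-B)^+/m$ |
| Weighted, non-preemptive, best | at most $B+\frac32-\frac1{2m}$ [14] | $B+1$ |

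*Table 1: Competitive ratios for flow time.*

Section 2 fixes the model. Section 3 determines how far a work-conserving schedule can fall behind another schedule. Section 4 proves Theorem 1, Section 5 proves Theorems 2 and 3, and Section 6 concludes.

## 2 Model and Definitions

A schedule processes each job, after its arrival, in finitely many intervals of the form $[s,e)$. At any time a machine runs at most one job and a job uses at most one machine. Preemptive schedules may migrate jobs.

Write $S_j$ for the time at which job $j$ first runs, and $w_j=C_j-r_j-p_j$ for its total waiting time. The job is *alive* during $[r_j,C_j)$, and it *waits* when it is alive and not running. Superscripts indicate the schedule. With $P=\sum_jp_j$, the total flow time of a schedule $\sigma$ is $F_\sigma=P+\sum_jw_j^\sigma$.

**Definition 4 (Disciplines).** A discipline assigns a possibly random schedule to each instance. It is *work-conserving* if no machine idles while a job waits. A non-preemptive discipline is *non-size based* if its choice of the next job to start never depends on the sizes of unstarted jobs.

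SPT is the non-preemptive work-conserving discipline that always starts a smallest available job. Given weights $\omega_j>0$, WSPT starts one with the largest $\omega_j/p_j$. Ties are broken arbitrarily.

**Definition 5 (Competitive ratio).** $\mathcal{CR}_\pi=\sup_I\mathbb E[F_\pi(I)]/F^*(I)$, where $F^*(I)$ is the offline optimum and $I$ ranges over finite instances with sizes in $[1,B]$. The weighted version uses the cost $\sum_j\omega_j(C_j-r_j)$.

### 2.1 Remark on the assumptions

Our upper bounds compare with an arbitrary preemptive schedule, and our lower bounds compare with a non-preemptive one. Hence either definition of $F^*$ may be used. The lower bounds use sizes arbitrarily close to $B$, so we make no claim of tightness for sizes confined to a fixed grid.

## 3 Tight bound on the workload difference

Fix a work-conserving schedule $\pi$, possibly preemptive, and an arbitrary schedule $\sigma$ of the same instance. Let $q_j(t)$ be the remaining size of job $j$, with $q_j(t)=0$ for $t<r_j$. For a set $J$ of jobs, put
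$$D_J(t)=\sum_{j\in J}\big(q^\pi_j(t)-q^\sigma_j(t)\big).$$
We write $D$ when $J$ contains all jobs. These functions are continuous, since the jumps at arrivals cancel. Let $k(t)$ be the number of busy machines under $\pi$, so that $\int k(t)\,dt=P$.

The following is the sample path computation behind Kleinrock's conservation law [6].

**Observation 6.** *For every set $J$ of jobs,*
$$\sum_{j\in J}p_j(S^\pi_j-r_j)\le\sum_{j\in J}p_jw^\sigma_j+\int D_J(t)\,dt .$$

**Proof:** In any schedule, the integral of $q_j$ over the times when $j$ runs is $p_j^2/2$. Its integral over the times when $j$ waits lies between $p_j(S_j-r_j)$ and $p_jw_j$. Use the lower estimate for $\pi$ and the upper estimate for $\sigma$. $\Box$

### 3.1 Upper bound

The standard pointwise estimate is $D(t)\le(m-1)B$; see [7, 8]. When all machines are busy, this equals $(1-\frac1m)Bk(t)$. At other times $D(t)$ can exceed $(1-\frac1m)Bk(t)$. The next lemma shows that the excess is always repaid, job by job.

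**Lemma 7.** $\displaystyle\int D(t)\,dt\le\Big(1-\frac1m\Big)BP.$

**Proof:** All unmarked quantities refer to $\pi$. Call $t$ *full* if $k(t)=m$ and *slack* otherwise. Times before the first arrival are slack. As in [8], put $t^\sharp=t$ for slack $t$. For full $t$, let $t^\sharp$ be the left endpoint of the maximal interval of full times containing $t$. Define
$$A(t)=\{j:\ r_j<t^\sharp<C_j\}.$$

At a slack time, all alive jobs are running and there are at most $m-1$ of them. The jobs of $A(t)$ are alive both at $t^\sharp$ and just before it, so $|A(t)|\le m-1$. Since $D$ does not increase during full times,
$$D(t)\le D(t^\sharp)\le\sum_{j\in A(t)}q_j(t^\sharp).\tag{1}$$
For $m=1$ this gives $D\le0$, as required. Assume from now on that $m\ge2$.

Put $c=B/m$ and $x_j(t)=B-q_j(t)\ge0$. For a job $j$ running at time $t$, define
$$g_j(t)=\begin{cases}x_j(t)-c& t\text{ slack},\\ x_j(t^\sharp)& t\text{ full and }j\in A(t),\\ 0& t\text{ full and }j\notin A(t).\end{cases}$$
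We claim that
$$(B-c)k(t)-D(t)\ge\sum_{j\text{ running at }t}g_j(t).\tag{2}$$
For slack $t$ this follows from (1), because every job of $A(t)$ is running. For full $t$ we have $(B-c)k(t)=(m-1)B\ge|A(t)|B$. By (1), the left side of (2) is then at least $\sum_{j\in A(t)}x_j(t^\sharp)$, which is at least the right side.

It remains to show, for each $j$, that $g_j$ has a nonnegative integral over the times when $j$ runs. During these times $x_j$ grows at unit speed from $B-p_j$ to $B$. We use $x=x_j(t)$ as the variable of integration, and call $x$ slack or full according to the corresponding time.

If no $x<c$ is slack, then $g_j\ge0$ throughout. Otherwise let $\beta\le c$ be the supremum of the slack values below $c$.

Suppose that $x>\beta$ is full and corresponds to time $t$. Every slack value $x'<c$ occurs before $t$, hence before $t^\sharp$. Therefore $j\in A(t)$ and $x_j(t^\sharp)\ge x'$. Taking the supremum over $x'$ gives $g_j(t)\ge\beta$.

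Since $c+\beta\le2c\le B$, we may split the integral into four ranges.

- For $x<\beta$ we have $g_j\ge x-c$. This range contributes at least $\int_0^\beta(x-c)\,dx=\beta^2/2-c\beta$.
- For $\beta<x<c$ the value $x$ is full, so $g_j\ge\beta$. This range contributes at least $\beta(c-\beta)$.
- For $c<x<c+\beta$ we have $g_j\ge\min\{\beta,x-c\}=x-c$. This range contributes at least $\beta^2/2$.
- For $x>c+\beta$ we have $g_j\ge0$.

These lower bounds sum to zero. Integrating (2) now gives $\int D\le(B-c)P$. $\Box$

### 3.2 Lower bound

Building up a backlog over many rounds is a familiar device [7, 9]. The construction below reaches nearly the largest possible backlog, $(m-1)B$, and never offers the scheduler a choice.

**Lemma 8.** *There are arbitrarily small $\varepsilon\in(0,1)$ with $B-\varepsilon\ge1$ for which the following holds. There is an instance, with all arrivals before some time $T$, such that:*

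*(a) in every non-preemptive work-conserving schedule, exactly $m-1$ jobs are alive at time $T$, and they run until $T+B-\varepsilon$;*

*(b) some non-preemptive schedule completes all jobs by time $T+\varepsilon$.*

**Proof:** Let $R$ be a large multiple of $m$, and set
$$\delta=\frac{B}{R+m+1},\qquad\varepsilon=m\delta,\qquad\tau=B-\delta,\qquad T=R\tau .$$
In round $i=0,\dots,R-1$, one *short* job of size $B-\varepsilon$ arrives at time $i\tau$, and $m-1$ *long* jobs of size $B$ arrive at time $i\tau+\delta$. Since $B-\varepsilon=(R+1)\delta$, every round satisfies
$$iB+\delta=i\tau+(i+1)\delta<i\tau+B-\varepsilon\le(i+1)\tau.\tag{3}$$

For (a), we show by induction that the short job of round $i$ starts at $i\tau$ and its long jobs start at $iB+\delta$. This is clear for $i=0$.

Let $i\ge1$. By (3) for round $i-1$, at time $i\tau$ the previous short job is complete and the previous long jobs have started. Those long jobs occupy $m-1$ machines until $iB+\delta$. The new short job is the only unstarted job present, so it must start on the remaining machine. By (3) it is still running at $iB+\delta$, and the next round has not yet arrived. Hence the long jobs of round $i$ start exactly at $iB+\delta$.

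By (3), the last short job ends by $T$ and the last long jobs start before $T$. They end at $RB+\delta=T+B-\varepsilon$, which proves (a).

For (b), give the short job of round $i$ to machine $1+(i\bmod m)$, and give one long job of that round to each other machine. Each machine begins at time $\varepsilon$ and runs its jobs in round order without idling. Its job of round $i$ starts no earlier than
$$\varepsilon+iB-\varepsilon\lceil i/m\rceil\ge m\delta+iB-(i+m-1)\delta=i\tau+\delta,$$
so the schedule is feasible. Every machine finishes at $\varepsilon+RB-\varepsilon R/m=T+\varepsilon$. $\Box$

## 4 Exact ratios in non-preemptive flow time minimization

### 4.1 Upper bounds

**Proposition 9.** *Let $\pi$ be a work-conserving schedule with at most $K$ open jobs at any time, where $K\ge m$. For every schedule $\sigma$,*
$$F_\pi\le BF_\sigma+\frac{K-B}{m}P\le\Big(B+\frac{(K-B)^+}{m}\Big)F_\sigma .$$

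**Proof:** The number of open jobs is $k(t)$ at slack times and at most $K$ at full times. It is therefore always at most $\frac Kmk(t)$, and integration gives $\sum_j(C^\pi_j-S^\pi_j)\le\frac KmP$.

Since $1\le p_j\le B$, Observation 6 and Lemma 7 give
$$\sum_j(S^\pi_j-r_j)\le B(F_\sigma-P)+\Big(1-\frac1m\Big)BP .$$
Adding the two bounds proves the first inequality. The second follows from $P\le F_\sigma$. $\Box$

For SPT we also track the work in jobs below each size threshold, as in [7]. We then integrate over the threshold, in the manner of [12].

**Proposition 10.** $\displaystyle\mathcal{CR}_{\rm SPT}\le\max\Big\{1+\Big(1-\frac1m\Big)B,\ \frac{m(B+1)}{m+1}\Big\}.$

**Proof:** Let $\pi$ be the SPT schedule and $\sigma$ any schedule. For $x\in[1,B]$ let $J_x=\{j:p_j\le x\}$. We first prove
$$D_{J_x}(t)\le Bk(t).\tag{4}$$
If no job of $J_x$ waits at time $t$ under $\pi$, then at most $k(t)$ such jobs are alive, and (4) holds.

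Otherwise $k(t)=m$. Let $[s,e)$ be the maximal interval containing $t$ in which, at every moment, some job of $J_x$ waits. Let $V$ be the total size of the jobs of $J_x$ arriving in $[s,t]$.

Every job of $J_x$ that arrived before $s$ also started before $s$. During $[s,t]$, SPT keeps all machines busy and starts only jobs of $J_x$. It thus works only on the jobs counted in $V$ and on the at most $m$ jobs running just before $s$. Its remaining work on $J_x$ at time $t$ is therefore at most $mB+V-m(t-s)$. Under $\sigma$ this work is at least $V-m(t-s)$, which proves (4).

Now define
$$G(x)=\sum_{j\in J_x}p_j(w^\pi_j-w_j^\sigma),\qquad Z=\sum_jw^\sigma_j,\qquad H=\Big(1-\frac1m\Big)BP .$$
Since $\pi$ is non-preemptive, $w_j^\pi=S_j^\pi-r_j$. Observation 6 gives $G(B)\le H$ by Lemma 7, and $G(x)\le BP=H+BP/m$ by (4). We also have
$$G(x)\le G(B)+\sum_{j\notin J_x}p_jw_j^\sigma\le H+BZ.$$
Hence $G(x)\le H+B\min\{Z,P/m\}$. Using $\frac1{p_j}=\frac1B+\int_{p_j}^Bx^{-2}dx$, we obtain
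$$F_\pi-F_\sigma=\frac{G(B)}B+\int_1^B\frac{G(x)}{x^2}\,dx\le H+(B-1)\min\{Z,P/m\}.$$
With $y=Z/P$ and $F_\sigma=P+Z$, this becomes
$$\frac{F_\pi}{F_\sigma}\le1+\frac{(1-\frac1m)B+(B-1)\min\{y,1/m\}}{1+y}.$$
The right side is monotone on $[0,1/m]$ and decreasing on $[1/m,\infty)$. Its values at $y=0$ and $y=1/m$ are the two terms in the statement. $\Box$

### 4.2 Lower bounds

Following [11], we prolong a backlog with unit jobs. A *stream from time $t_0$* consists of $m$ unit jobs arriving at each of the times $t_0+\ell$, for $\ell=0,\dots,M-1$. Below, $O(1)$ denotes a quantity bounded independently of $M$.

**Proposition 11.** *Every non-preemptive work-conserving discipline $\pi$ satisfies*
$$\mathcal{CR}_\pi\ge\max\Big\{1+\Big(1-\frac1m\Big)B,\ \frac{m(B+1)}{m+1}\Big\}.$$

**Proof:** Suppose machine $i$ is unavailable to a stream until time $t_0+a_i$, where $0\le a_i\le B$. Let it process $M+z_i$ stream jobs, so that $\sum_iz_i=0$. Subtracting the sum of the arrival times from the sum of the start times shows that the stream's total waiting time is at least
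$$\sum_i\Big[(M+z_i)a_i+\binom{M+z_i}2\Big]-m\binom M2=M\sum_ia_i+\sum_i\Big(z_ia_i+\frac{z_i^2}2\Big)\ge M\sum_ia_i-\frac{mB^2}2.\tag{5}$$

Let $I_1$ be the instance of Lemma 8 followed by a stream from $t_0=T+\varepsilon$. Put $a=B-2\varepsilon>0$. By Lemma 8(b), $F^*(I_1)\le mM+O(1)$. By Lemma 8(a), $m-1$ machines of $\pi$ are unavailable until $t_0+a$. So (5) gives
$$F_\pi(I_1)\ge\big(m+(m-1)a\big)M-O(1).$$

Let $I_2$ be $I_1$ with one extra job of size $B$ arriving at time $T$. Work conservation forces $\pi$ to start this job at once. All $m$ machines are then unavailable until at least $t_0+a$, so
$$F_\pi(I_2)\ge m(1+a)M-O(1).$$
Postponing the extra job until the stream ends shows that $F^*(I_2)\le(m+1)M+O(1)$.

Both bounds hold for every non-preemptive work-conserving schedule of these instances. Let $M\to\infty$ and then $\varepsilon\to0$. $\Box$

**Proposition 12.** *Every non-size based, non-preemptive work-conserving discipline $\pi$, possibly randomized, satisfies $\mathcal{CR}_\pi\ge B$.*

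**Proof:** Release $N$ jobs at time $0$. A uniformly random set of $h$ of them have size $B$, and the others have size $1$. Take $N-h$ divisible by $m$, and add a stream from $t_0=(N-h)/m$. Running the $h$ large jobs last gives $F^*\le(m+h)M+O(1)$ for every choice of the set.

List the $N$ initial jobs in the order in which $\pi$ starts them. Given the random choices of $\pi$ and the sizes of the jobs already started, the sizes of the remaining initial jobs are exchangeable. Hence the large jobs occupy a uniformly random set of $h$ positions in the list.

If some initial job has not started before $t_0$, then all machines were busy throughout $[0,t_0)$. The initial jobs then have exactly $hB$ work left, so at most $hB$ of them are unstarted. The probability that a large job is among the last $\lfloor hB\rfloor$ positions is at most $h^2B/N$. Outside this event, all large jobs start before $t_0$ and finish by $t_0+B$.

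At any time $t\in[t_0,t_0+M)$, the work that has arrived is at least $mt+hB$, so at least $hB$ work remains. Once the large jobs have finished, this requires at least $hB$ alive jobs. For large $N$ and $M$ we conclude that
$$\mathbb E[F_\pi]\ge\Big(1-\frac{h^2B}N\Big)hB(M-B).$$
Some fixed choice of the large jobs attains this bound. Letting $M\to\infty$ and then $N\to\infty$ gives $\mathcal{CR}_\pi\ge hB/(m+h)$. Finally let $h\to\infty$. $\Box$

### 4.3 Putting things together

**Proof of Theorem 1:** A non-preemptive schedule has at most $m$ open jobs. By Propositions 9 and 11, every discipline in the class satisfies
$$\max\Big\{B+\frac{m-B}m,\ B+\frac{m-B}{m+1}\Big\}\le\mathcal{CR}_\pi\le B+\frac{(m-B)^+}m .$$
For $B\le m$, both sides equal $1+(1-\frac1m)B$.

For $B>m$, the two sides are $\frac{m(B+1)}{m+1}$ and $B$. Propositions 10 and 12 show that they are attained as stated. To obtain the values in between, toss one coin at the start, and run FCFS with probability $\lambda$ and SPT otherwise. On each instance the expected ratio is a $B$-Lipschitz function of $\lambda$. The competitive ratio is therefore continuous in $\lambda$ and takes every intermediate value. $\Box$

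**Remark.** Proposition 11 applies to the discipline that picks the best non-preemptive work-conserving schedule offline. So $\mathcal{CR}_{\rm SPT}$ is also the exact worst case cost of forbidding deliberate idleness in non-preemptive schedules. The bound is unconditional, whereas the $B^{1-\varepsilon}$ bound in [8, Lemma 11] assumes $\mathrm P\ne\mathrm{NP}$. As $B\downarrow1$ this cost tends to $2-1/m$, although idleness gains nothing when all sizes are equal.

## 5 Further Generalizations

**Limited preemption.** A preemptive schedule can leave nearly finished jobs open for a long time. Adding this effect to the instance $I_1$ makes Proposition 9 tight.

**Proof of Theorem 2:** Proposition 9 gives the upper bound, and Proposition 12 applied to FCFS gives the lower bound $B$. It remains to approach $B+(K-B)/m$.

Take $I_1$ with $M>K$, and keep the notation $t_0$ and $a$. Put $\kappa=K-m$ and $\eta=\varepsilon/K$. Mark one job in batch $\ell$ of the stream, and move its arrival forward to $t_0+\ell-\eta\min\{\ell,\kappa\}$. The comparison schedule for $I_1$ remains feasible, so $F^*\le(m+\varepsilon)M+O(1)$.

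Follow the schedule of Lemma 8(a) until $t_0$, and then proceed as follows.

- The free machine starts each marked job when it arrives. It suspends each of the first $\kappa$ marked jobs with $\eta$ work left.
- The other $m-1$ machines finish their long jobs, and run the unmarked jobs of batch $\ell$ from time $t_0+a+\ell$.
- From time $t_0+M-1$ on, switch to any work-conserving rule that gives priority to open jobs.

No job waits during $[T,t_0)$, and all machines are busy during $[t_0,t_0+M-1)$. So the schedule is work-conserving, and it has at most $m+\kappa=K$ open jobs.

Each of the first $\kappa$ marked jobs has flow time at least $M-O(1)$. The other marked jobs have flow time at least $1$. All but $O(1)$ unmarked stream jobs have flow time $1+a$. The total is at least $(K+(m-1)a)M-O(1)$. Letting $M\to\infty$ and then $\varepsilon\to0$ gives the ratio $(K+(m-1)B)/m$. $\Box$

**Remark.** The bound $2B$ in [8, Theorem 8] is stated for preemptive disciplines as well. Its proof bounds the number of alive jobs by the remaining work divided by the minimum size, which can fail for partly processed jobs. When preemption may occur at arbitrary times, Theorem 2 shows that $2B$ is valid for the whole class exactly when $K\le(m+1)B$. With no limit on $K$, the supremum is infinite.

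**Minimizing weighted flow time.** In a *list schedule*, jobs are taken in a fixed order, and each starts as early as possible on a machine that becomes available first. One step adds the job's size to the smallest entry of the sorted vector of availability times, and then sorts again. This map is coordinatewise nondecreasing in both the vector and the size, as in the Kiefer–Wolfowitz recursion [5].

**Fact 13 (McNaughton [10]).** *On identical machines with all jobs available at time $0$, no preemptive schedule has smaller total weighted completion time than the best non-preemptive schedule.*

The best schedule may be taken to be a list schedule, since listing its jobs by start time delays none of them.

**Lemma 14.** *Let $\hat C_j$ and $\check C_j$ be the completion times in two list schedules of the same jobs, with sizes in $[1,B]$ and with all jobs and machines available at time $0$. Then*
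$$\sum_jp_j(\hat C_j-\check C_j)\le B\sum_j(p_j-1).$$

**Proof:** See Appendix A. $\Box$

**Proof of Theorem 3:** For the lower bound, release $m$ jobs of size $B$ and weight $\varepsilon$ at time $0$, and one unit job of weight $1$ at time $\varepsilon$. Every non-preemptive work-conserving schedule costs at least $B+1-\varepsilon$. Running the unit job first costs $1+O(\varepsilon)$. Let $\varepsilon\to0$.

For the upper bound, let $\pi$ be the WSPT schedule and $\sigma$ any schedule. We use the usual decomposition by weight density; see, for example, [3]. We claim that for every $\theta\ge0$, the set $J=\{j:\omega_j/p_j>\theta\}$ satisfies
$$\sum_{j\in J}p_j(C^\pi_j-C^\sigma_j)\le B\sum_{j\in J}p_j^2.\tag{6}$$
Integrating (6) over $\theta$ gives $\sum_j\omega_j(C_j^\pi-C_j^\sigma)\le B\sum_j\omega_jp_j$. Since $\sum_j\omega_jp_j$ is at most the cost of $\sigma$, the theorem follows.

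To prove (6), consider the maximal intervals in which, at every moment, some job of $J$ waits under $\pi$. A job of $J$ arriving outside these intervals starts on arrival, so $C_j^\pi\le C_j^\sigma$. It therefore suffices to prove (6) with $J$ replaced by the set $Q$ of its jobs that arrive in one such interval $[s,e)$.

All jobs of $Q$ start by time $e$. During $[s,e)$ all machines are busy. Every job started in $[s,e)$ belongs to $J$ by the WSPT rule. It also belongs to $Q$, because no job of $J$ waits just before $s$.

Thus $\pi$ runs $Q$, in order of start times, as a list schedule on machines whose initial availability times lie in $[s,s+B]$. By monotonicity,
$$C_j^\pi\le s+B+\hat C_j\qquad(j\in Q),$$
where $\hat C$ comes from the same list with all machines available at time $0$.

The schedule $\sigma$ does not process $Q$ before $s$. By Fact 13, some list schedule of $Q$ from time $0$ has completion times $\check C_j$ with
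$$\sum_{j\in Q}p_jC_j^\sigma\ge\sum_{j\in Q}p_j(s+\check C_j).$$
Lemma 14 now gives
$$\sum_{j\in Q}p_j(C_j^\pi-C_j^\sigma)\le B\sum_{j\in Q}(2p_j-1)\le B\sum_{j\in Q}p_j^2,$$
which proves (6). $\Box$

## 6 Conclusion

For real job sizes in $[1,B]$ with $B>1$, we determined the full range of competitive ratios of non-preemptive work-conserving disciplines for total flow time on $m$ identical machines. The range is a single point exactly when $B\le m$. We also found the exact worst ratio under limited preemption and the exact ratio of WSPT. Our lower bounds rely on work conservation, and they do not determine the best ratio of online disciplines that may idle deliberately on $m\ge2$ machines.

## References

[1] D. P. Bunde. SPT is optimally competitive for uniprocessor flow. *Information Processing Letters* 90, 2004.

[2] Y. Geng, E. Sun, Z. Yang, and Y. Zhang. Online flow time minimization: Tight bounds for non-preemptive algorithms. arXiv:2511.03485, 2025.

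[3] M. X. Goemans, M. Queyranne, A. S. Schulz, M. Skutella, and Y. Wang. Single machine scheduling with release dates. *SIAM Journal on Discrete Mathematics* 15, 2002.

[4] M. Harchol-Balter. *Performance Modeling and Design of Computer Systems*. Cambridge University Press, 2013.

[5] J. Kiefer and J. Wolfowitz. On the theory of queues with many servers. *Transactions of the American Mathematical Society* 78, 1955.

[6] L. Kleinrock. A conservation law for a wide class of queueing disciplines. *Naval Research Logistics Quarterly* 12, 1965.

[7] S. Leonardi and D. Raz. Approximating total flow time on parallel machines. *Journal of Computer and System Sciences* 73, 2007.

[8] W. Li. On the asymptotic optimality of work-conserving disciplines in completion time minimization. arXiv:1912.12535, 2019.

[9] M. Mastrolilli. Scheduling to minimize max flow time: Off-line and on-line algorithms. *International Journal of Foundations of Computer Science* 15, 2004.

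[10] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science* 6, 1959.

[11] R. Motwani, S. Phillips, and E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science* 130, 1994.

[12] Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 4, 2020.

[13] A. Srivastav and D. Trystram. Total stretch minimization on single and identical parallel machines. arXiv:1404.6502, 2014.

[14] J. Tao and T. Liu. WSPT's competitive performance for minimizing the total weighted flow time: From single to parallel machines. *Mathematical Problems in Engineering*, Article 343287, 2013.

## A Proof of Lemma 14

**Proof:** If machine $i$ runs jobs of total size $L_i$ from time $0$ without idling or preemption, then
$$\sum_jp_jC_j=\frac12\sum_iL_i^2+\frac12\sum_jp_j^2 .$$
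Let $\hat L$ and $\check L$ be the sorted load vectors of the two schedules. In a list schedule any two loads differ by at most $B$, because each job is added to a smallest load. Hence the numbers $\hat L_i+\check L_i$ all lie in some interval $[\gamma,\gamma+2B]$.

Let $u$ be the sorted load vector of the list schedule in which every size is replaced by $1$. This vector does not depend on the order of the list. By monotonicity, $\hat L-u$ and $\check L-u$ have nonnegative entries. The entries of each sum to $E=\sum_j(p_j-1)$. Therefore
$$\begin{aligned}
2\sum_jp_j(\hat C_j-\check C_j)&=\sum_i(\hat L_i-u_i)(\hat L_i+\check L_i)-\sum_i(\check L_i-u_i)(\hat L_i+\check L_i)\\
&\le E(\gamma+2B)-E\gamma=2BE .
\end{aligned}$$
Dividing by $2$ proves the lemma. $\Box$
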